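# On the Price of Calibration in Out-of-domain Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Calibration across domains has been proposed as a trainable surrogate for out-of-domain (OOD) performance. We ask how the best classifier that is calibrated in every environment compares, in worst-case error, with the best classifier of any kind. We consider binary labels, finite-valued features, and an arbitrary environment-independent measurement of both. For every causal graph and every choice of shifting features we determine the largest possible ratio of the two errors. This *price of calibration* is always **1, 2 or ∞**, and it can be read off the graph. In the last case some classifier can be almost perfect everywhere, while every calibrated classifier, and every classifier built on an invariant representation, is near chance in some environment. One extra node moves the graph of Wald et al. from price 1 to price ∞.

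We then drop the graph. Within a class of shifts that contains all of these models, calibration is free if and only if the environments arise from covariate shift followed by a sequence of fixed and freely changing mechanisms.

## 1 Introduction

A predictor trained in a few hospitals should remain accurate in a new one. Since its error there cannot be observed, much of the OOD literature optimizes a surrogate, usually a form of invariance [2]. Wald, Feder, Greenfeld and Shalit [1] showed that invariance of a classifier amounts to calibration in each environment. They proposed to learn the most accurate classifier with this property. Their supporting theory shows that calibrated linear predictors discard spurious Gaussian features, and they ask for more general conditions under which calibration guarantees OOD generalization.

Suppose this program succeeds completely, so that we find the best classifier that is calibrated in *all* environments. It may still be the wrong classifier, because calibration is a constraint and may exclude every predictor with good worst-case accuracy. Earlier work gives sufficient conditions for particular invariant predictors to be worst-case optimal, and examples where they are not (Section 4). We determine where the boundary lies, with no restriction on the form of the classifier.

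We prove two main results.

- **Causal graphs (Theorem 1).** In every graph, either calibration costs nothing, or it costs a factor of exactly 2 in the worst case, or it can raise the error from $\varepsilon$ to $1/2-\varepsilon$. The class depends on which variables the shifting mechanisms can read.
- **General families of environments (Theorem 2).** Under a closure condition satisfied by all our graphical models, we characterize the families for which calibration is free. The proof assumes no graph. It recovers an invariant feature and a sequential causal structure from the optimality of calibration alone.

## 2 Calibration and Worst-Case Optimal Classifiers

### 2.1 Problem Setting

The features $X$ take values in a finite set $\mathcal X$, and $Y\in\{0,1\}$. An *environment* is a law $P$ of $(X,Y)$. We write $P=(P_0,P_1)$, where $P_y=P(\cdot,y)\in\mathbb R^{\mathcal X}$. Let $\mathcal E$ be a family of environments and $K$ its closed convex hull.

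The learner also sees a *measurement* $W$. This is a finite-valued variable whose law given $(X,Y)$ is the same in every environment. For example, $X$ may record a patient's history and the scanner settings, and $W$ the resulting image.

A *classifier* is a possibly randomized function $f\in[0,1]$ of $(X,W)$. Randomization is the same as having an independent noise feature.

**Definition 1.** A classifier $f$ is *calibrated* if $\mathbb E_P[Y\mid f]=f$ almost surely for every $P\in\mathcal E$.

Probabilities are turned into decisions by thresholding. For a cost $c\in(0,1)$, let
$$R_c(f;P)=2c\,P(Y=0,\ f>c)+2(1-c)\,P(Y=1,\ f\le c),$$
so that $R_{1/2}$ is the error rate. Define
$$\mathrm{OPT}_c=\inf_{f}\ \sup_{P\in\mathcal E}R_c(f;P),\qquad \mathrm{CAL}_c=\inf_{f\text{ calibrated}}\ \sup_{P\in\mathcal E}R_c(f;P).$$
A classifier attaining $\mathrm{OPT}_c$ is *minimax at $c$*. Risk and calibration are linear in $P$. Hence nothing changes if $\mathcal E$ is replaced by $K$, and $R_c$ extends to signed measures $P$.

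If a representation $\Phi(X,W)$ has the same $\mathbb E_P[Y\mid\Phi]$ in all environments, this conditional expectation is calibrated (compare [1, Lemma 1]). It is also the best use of $\Phi$ in each environment. A lower bound on $\mathrm{CAL}_c$ therefore applies to every classifier built on an invariant representation.

### 2.2 Calibration and Extrapolation Across Domains

**Definition 2.** Two members $P,P'$ of $K$ are *adjacent* if $P_0=P'_0$ or $P_1=P'_1$. An *increment* is a linear combination of differences of adjacent members. An *extrapolation* of $P\in K$ is $P$ plus an increment.

**Lemma 1.** If $f$ is calibrated and $P^*$ is an extrapolation of $P$, then $R_c(f;P^*)=R_c(f;P)$ for every $c$.

An extrapolation can lie far outside $K$, and can have negative entries. A calibrated classifier thus pays for shifts that cannot occur. The question is when these shifts are worse than the real ones. All proofs are in Appendix A.

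## 3 The Price of Calibration in a Causal Graph

Let $G$ be a directed acyclic graph on $Y$ and the coordinates of $X$. Some features are marked as *targets*, which are the children of the environment variable in [1]. The other features are *stable*.

A *model* assigns a finite nonempty state space to each feature. It also assigns a strictly positive conditional probability table to $Y$ and to each stable feature. Its environments are obtained by giving each target an arbitrary conditional distribution given its parents. The measurement $W$ can be viewed as a further unshifted node that may depend on all the others.

The *price* of $G$ is the supremum of $\mathrm{CAL}_c/\mathrm{OPT}_c$ over models, measurements and costs, with $0/0=1$.

For a target $i$, let $s(i)$ be the set of stable features among its parents; $Y$ is not counted. A target $j$ *covers* another target $i$ if $s(i)\subseteq s(j)$ and $j$ is not a parent of $i$. Two targets are *comparable* if one covers the other. Let $J$ be the set of targets that are children of $Y$. These are the anti-causal spurious features of [1].

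**Definition 3.** $G$ is *ordered* if any two members of $J$ are comparable and every member of $J$ covers every target outside $J$. It is *repairable* if it is not ordered, but adding arrows from $Y$ to some targets yields an acyclic ordered graph.

**Theorem 1.**

1. If $G$ is ordered, its price is $1$. For every model and measurement, a single calibrated classifier is minimax at all costs.
2. If $G$ is repairable, its price is $2$. For every model and measurement, a single calibrated classifier has worst-case risk at most $2\,\mathrm{OPT}_c$ at all costs. No smaller factor is valid for $G$, even at $c=1/2$.
3. Otherwise its price is $\infty$. For every $\varepsilon>0$ there are a model and a measurement with
$$\mathrm{OPT}_{1/2}\le\varepsilon\qquad\text{and}\qquad \mathrm{CAL}_{1/2}\ge \tfrac12-\varepsilon .$$

The class of $G$ can be decided in polynomial time.

All three cases occur within one node of the graph in [1, Figure 1]. That graph has targets $X_{\rm c}$ and $X_{\rm sp}$ with $X_{\rm c}\to Y\to X_{\rm sp}$, and a stable child of $Y$.

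| Change to the graph | Price |
|---|---|
| None | $1$ |
| Add a target whose only parent is $X_{\rm sp}$ | $2$ |
| Add a stable feature $N$ with the single arrow $N\to X_{\rm c}$ | $\infty$ |

To see what goes wrong in the last row, let $N$ take many values, and let $W$ hide the label only when $X_{\rm sp}=N$. This is rare in every environment, since $X_{\rm sp}$ cannot read $N$. However, an environment can use $X_{\rm c}$ to confine one label to a single value of $N$. On that label, $X_{\rm sp}$ can guess $N$. Summing these changes gives an extrapolation in which $X_{\rm sp}=N$ always, and Lemma 1 transfers its error to a real environment.

## 4 Related Work

The worst-case optimality of invariant prediction has mostly been studied through sufficient conditions.

- Rojas-Carulla et al. [3] prove it when everything except one conditional distribution may change. Koyama and Yamaguchi [4] extend this through a controllability condition.
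- Liu et al. [5] give a graphical condition under which the whole stable set is minimax, and otherwise search over its subsets.
- Closest to our setting, Kühne, Schur and Peters [6] give conditions under which the stable-blanket predictor [7] is worst-case optimal among all measurable predictors. They also show by example that it can fail to be.
- Subbaswamy et al. [8] and Veitch et al. [9] find that other natural invariant predictors need not be minimax.

These results mainly concern specified invariant predictors and strictly proper losses. We use classification losses and optimize over all invariant representations. To our knowledge, neither the trichotomy nor the characterization in Section 5 was known.

Kamath et al. [10] and Rosenfeld et al. [11] show that practical objectives can miss the desired invariant predictor. In our third case no accurate invariant predictor exists. Wu et al. [12] relate invariance to multicalibration and study the linear space of shifts that a calibrated predictor tolerates.

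Our proofs borrow several classical ideas. The upper bounds are the easier direction. They combine Blackwell's theorem [13], the intersection of ROC regions used for equalized odds [14], and backward induction over rectangular sets of distributions [15]. One lower-bound construction is the mod-$p$ version [17] of the Popescu–Rohrlich box [16]. The necessity proof adapts Bahadur's minimum-variance argument [18] and applies Gurvich's theorem on read-once functions [19].

## 5 Shifts Under Which Calibration Is Free

Theorem 1 concerns the worst model for a graph. We now fix one family of environments, which need not come from a graph. Products and quotients of vectors are coordinatewise.

**Definition 4.** $\mathcal E$ is *severable* if $K$ has a member with full support, and there is a positive vector $\rho$ such that
$$P\in K\ \Longrightarrow\ (P_0,\rho P_0)\in K\ \text{ and }\ (P_1/\rho,P_1)\in K .$$

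In words, the shifting mechanisms may treat both labels as they currently treat one of them. Every model of Section 3 is severable. Indeed, let $p(x,y)$ be the product of the fixed tables, take $\rho=p(\cdot,1)/p(\cdot,0)$, and use the targets' tables for one label on both labels.

The same argument applies to bounded interventions, where a target's tables for the two labels range over a common set containing a positive table. It also allows hidden variables, provided $Y$, its stable children, and the parents of all these nodes are observed.

An *event tree* on a finite set is a rooted tree with that set as its leaves. Each internal node is a *chance* node or a *choice* node. A chance node carries, for each label, a fixed positive probability vector on its children. Let $Q^y$ be the set of leaf distributions obtained by descending from the root, using the label-$y$ vectors at chance nodes and arbitrary vectors at choice nodes. It is the convex hull of the distributions given by deterministic choices.

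**Definition 5.** $K$ is *staged* if there are a partition of $\mathcal X$ into cells $u$, numbers $\pi_u\in(0,1)$, an event tree on each cell, and a compact convex set $\Lambda$ of distributions on cells, such that
$$K=\Big\{\Big(\sum_u\lambda_u(1-\pi_u)\,q_u^0,\ \sum_u\lambda_u\pi_u\,q_u^1\Big):\ \lambda\in\Lambda,\ q^y_u\in Q^y_u\Big\}.\tag{1}$$

The cell is an invariant feature subject to covariate shift. The rest of $X$ is generated in observed steps, each of which is either fixed or completely free given the label and the past.

**Theorem 2.** For a severable family, the following are equivalent.

- (a) For every measurement and every cost, some calibrated classifier is minimax.
- (b) For every measurement, one calibrated classifier is minimax at all costs.
- (c) $K$ is staged.

When these conditions hold, the constrained form of the learning rule in [1] finds the right classifier without knowing the partition or the trees.

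**Corollary 1.** Let $K$ be staged, and take finitely many training environments with the same linear span as $\mathcal E$. Among the classifiers calibrated on them, every minimizer of the summed squared loss is minimax at all costs.

## 6 Conclusion

Whether multi-domain calibration is a sound route to OOD accuracy depends on the information available to the shifting mechanisms. If that information is ordered, calibration loses nothing. If it is ordered up to knowledge of the label, calibration loses at most a factor of 2. In every other graph it can lose all predictive power.

Our results concern population quantities, binary labels and finite state spaces, and the upper bounds use randomized classifiers. The lower bounds describe what happens when a calibration penalty is driven to zero. They do not rule out methods that tolerate some miscalibration, since a $\{0,1\}$-valued classifier with error $\varepsilon$ has expected calibration error at most $\varepsilon$. Determining the full trade-off in the third class remains open.

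## A Proofs for Theoretical Claims

### A.1 Extrapolation and Two Test Measurements

**Proof of Lemma 1.** Calibration in $P$ means that, for every bounded Borel $\psi$,
$$\mathbb E_P[f\psi(f);\,Y=0]=\mathbb E_P[(1-f)\psi(f);\,Y=1].\tag{2}$$
Taking $\psi(v)=\mathbf 1\{v>c\}/v$ expresses the false-positive probability through $P_1$ alone. The false-negative probability depends only on $P_1$ by definition. Similarly, $\psi(v)=\mathbf 1\{v\le c\}/(1-v)$ expresses both through $P_0$. Adjacent environments therefore have equal risk, and the claim follows by linearity. ∎

**Lemma 2.** Let $P^*$ be an extrapolation that is a probability law.

- (a) Let $W$ be blank when $X\in T$ and equal to $Y$ otherwise. Then $\mathrm{OPT}_{1/2}\le\max_K P(X\in T)$. If $P^*$ is supported on $T$ and $P^*_0=P^*_1$, then $\mathrm{CAL}_{1/2}\ge1/2$.
- (b) Suppose $K$ has a member $P^\circ$ with smallest entry $p^\circ>0$. Let $\ell(x,y)\in[0,1]$ and $0<\delta\le 1/2$, and let $W$ be $Y$ flipped with probability $\delta\ell(X,Y)$. Then
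$$\mathrm{OPT}_{1/2}\le\delta\max_K\mathbb E_P\ell,\qquad \mathrm{CAL}_{1/2}\ge\delta\,(1-2\delta/p^\circ)\,\mathbb E_{P^*}\ell .$$

*Proof.* Both upper bounds follow by predicting $W$, with any guess on blanks. In (a), every classifier has error $1/2$ under $P^*$, and Lemma 1 applies.

In (b), it suffices to consider a calibrated $f$ with worst-case error at most $\delta$. Its error under $P^\circ$ is at least $p^\circ(1-\delta)$ times the probability that its decision at any given $(x,w)$ differs from $w$. That probability is therefore at most $2\delta/p^\circ$. So its error given $(x,y)$ is at least $\delta\ell(x,y)(1-2\delta/p^\circ)$. Average under $P^*$ and apply Lemma 1. ∎

### A.2 Calibration in Staged Families

For a pair $(\mu^0,\mu^1)$ of distributions on a finite set, let $\tau(\alpha)$ be the least type II error of a randomized test with type I error at most $\alpha$. This *trade-off function* is continuous, convex, piecewise linear and nonincreasing, with $0\le\tau(\alpha)\le1-\alpha$.

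Every such function arises from a finite pair. Use one atom per linear piece, whose two masses are the width and the drop of the piece, and one further atom with masses $(0,1-\tau(0))$.

**Blackwell's theorem [13].** If two pairs have trade-off functions $\tau\le\tau'$, then a single Markov kernel maps each distribution of the first pair to the corresponding distribution of the second.

**Proof of Theorem 2, (c) ⇒ (b).** Let $h$ be a node of one of the trees, and let $Q_h^y$ be the leaf distributions of its subtree. We construct a finite-valued randomized function $Z_h$ of $(X,W)$ with two properties.

- (i) Its law under label $y$ is the same for all $q\in Q_h^y$. Let $\tau_h$ be the trade-off function of these two laws.
- (ii) If a test based on $(X,W)$ has worst-case errors $\alpha$ over $Q^0_h$ and $\beta$ over $Q_h^1$, then some test based on $Z_h$ has errors at most $(\alpha,\beta)$. Equivalently, $\beta\ge\tau_h(\alpha)$.

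At a leaf, take $Z_h=W$.

At a chance node, take $Z_h=(h',Z_{h'})$, where $h'$ is the child containing $X$. Property (i) is immediate. Worst-case errors at $h$ are the weighted averages of those at its children, so (ii) follows child by child.

At a choice node, $\tau_h=\max_{h'}\tau_{h'}$ is the trade-off function of a finite pair. By Blackwell's theorem, each $Z_{h'}$ can be passed through a kernel so as to have exactly this pair of laws. Let $Z_h$ be the result. This gives (i). A test with worst-case errors $(\alpha,\beta)$ has $\beta\ge\tau_{h'}(\alpha)$ for every child, which gives (ii).

Let $U$ be the cell containing $X$ and $Z_U$ the statistic at its root. Then $f^*=P(Y=1\mid U,Z_U)$ is the same function in every environment, so it is calibrated. Its conditional risk $r_u(c)$ on cell $u$ does not depend on the environment.

By (ii) and the Bayes optimality of $f^*$ given $(U,Z_U)$, every classifier has worst-case conditional risk at least $r_u(c)$ on cell $u$. In (1) the distributions $q_u^y$ can be chosen separately for each cell and label. Hence every classifier has worst-case risk at least $\max_\Lambda\sum_u\lambda_ur_u(c)$, which is that of $f^*$. ∎

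**Proof of Corollary 1.** By linearity, a classifier $f$ calibrated on the training environments is calibrated on $K$. Cells with no training mass have no mass in any environment and can be ignored.

Apply Lemma 1, changing one $q^y_u$ at a time. It shows that the conditional risk of $f$ on cell $u$ does not depend on the environment. This risk is therefore at least $r_u(c)$.

The squared loss equals $\int_0^1R_c\,dc$, and $f^*$ is feasible. So a minimizer has conditional risk $r_u(c)$ for every $u$ and almost every $c$. Right-continuity in $c$ extends this to all $c$. ∎

### A.3 Upper Bounds in Theorem 1

**Ordered graphs.** We show that $K$ is staged. Let $p(x,y)$ be the product of the fixed tables. If $J=\emptyset$, then $P(y\mid x)\propto p(x,y)$ in every environment, and singleton cells work.

Otherwise list $J$ as $j_1,\dots,j_r$ with $s(j_1)\subseteq\dots\subseteq s(j_r)$, breaking ties by a topological order. Consider a directed path from $j\in J$ to a target $i$, with no target in between. It avoids $Y$, since $j$ is a child of $Y$. Either $j$ is a parent of $i$, or the last intermediate node lies in $s(i)\setminus s(j)$. In both cases $j$ does not cover $i$. So $i\in J$ and $s(j)\subseteq s(i)$. It follows that the list respects ancestry, and that no target outside $J$ descends from $J$.

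Let $U$ consist of the targets outside $J$ and the features in $s(j_1)$. Its values will be the cells. The product of the tables of the targets outside $J$ is a function of $U$ alone.

Let $p_t$ be the sum of $p$ over the stable features outside $s(j_t)$, and put $p_{r+1}=p$. Then $p_t$ is the law of $(X_{s(j_t)},Y)$ when all targets are held at given values. It does not depend on the values of $j_t,\dots,j_r$, since none of them is an ancestor of these variables.

In each cell, build a tree that alternates a choice of $X_{j_t}$ with a chance step having the kernel $p_{t+1}/p_t$. This step generates the features in $s(j_{t+1})\setminus s(j_t)$, or all remaining stable features when $t=r$. All feature parents of $j_t$ appear before it. Since $p=p_1\prod_t(p_{t+1}/p_t)$, every environment has the form (1), with $\pi_u=p_1(u,1)/(p_1(u,0)+p_1(u,1))$. Here $\Lambda$ is the convex hull of the laws of $U$ under deterministic mechanisms.

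Conversely, fix deterministic mechanisms outside $J$, and deterministic choices in the trees for each label. By induction on $t$, the variable $X_{j_t}$ is then a function of $(X_{s(j_t)},Y)$, which is an admissible mechanism. The right side of (1) is the convex hull of these laws, so it equals $K$. Section A.2 now proves part 1.

**Repairable graphs.** Let $\mathcal E'\supseteq\mathcal E$ be the environments of the same model in the repaired graph. For $P'\in\mathcal E'$ and a label $y$, using the label-$y$ tables of $P'$ for both labels gives some $P\in\mathcal E$ with $P_y=P'_y$.

Thus, for any classifier $g$, each of the two terms of $R_c(g;P')$ is at most $\sup_{\mathcal E}R_c(g;\cdot)$. The minimax risk over $\mathcal E'$ is therefore at most $2\,\mathrm{OPT}_c$. By part 1, one classifier calibrated on $\mathcal E'$ attains it for all $c$. ∎

### A.4 Lower Bounds in Theorem 1

In each construction, features that are not mentioned have a single state. Unless stated otherwise, $Y$ and the stable features ignore their parents and are independent and uniform. Let $p$ now denote a large prime, and let $[t]$ be a unit mass at $t$.

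We use two facts throughout. A linear function of the environment is maximized by deterministic mechanisms. Changing the mechanism of a member of $J$ under one label only gives an adjacent environment.

#### The factor 2

Let $G$ be repairable. Adding arrows from $Y$ does not affect covering, so each member of $J$ is comparable with every other target. As $G$ is not ordered, some $j\in J$ fails to cover some target $i\notin J$. Then $i$ covers $j$, so $i$ is not a parent of $j$. There are two cases.

*Case 1: $j\to i$.* Let $j$ output a bit $A$ and $i$ a bit $B$, and put $\ell=\mathbf 1\{A=0,\ B=Y\}$. Since $i$ reads only $A$, we have $\mathbb E_P\ell\le1/2$ on $K$.

Let $i$ map $0\mapsto y$ and $1\mapsto0$, and switch the output of $j$ from $1$ to $0$ under label $y$. This increment moves the label-$y$ mass from $(1,0)$ to $(0,y)$. Adding it, for both $y$, to the environment with $(A,B)=(1,0)$ gives a law $P^*$ with $\mathbb E_{P^*}\ell=1$.

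*Case 2: there is no arrow between $i$ and $j$, and $N\in s(i)\setminus s(j)$.* Let $N$, the output $A$ of $i$, and the output $B$ of $j$ take values in $\mathbb Z_p$. Put $\ell=\mathbf 1\{A=B+YN\}$. Under deterministic mechanisms $A=a(N)$ and $B=b_Y$. The equations $a(n)=b_0$ and $a(n)=b_1+n$ have at most one common solution, so $\mathbb E_P\ell\le\frac12(1+1/p)$.

Start from the environment with $A$ uniform and $B=0$. For each $y$ and $t$, take the increment obtained by fixing $A=t+yN$ and switching $B$ from $0$ to $t$ under label $y$. Adding all of these with weight $1/p$ gives a law $P^*$ with $\mathbb E_{P^*}\ell=1$.

In both cases Lemma 2(b) gives ratios tending to $2$. This proves part 2. ∎

#### Three obstructions

Consider the following patterns.

- **(P1)** A target $i$ is an ancestor of $Y$, and $N\in s(i)\setminus s(j)$ for some $j\in J$.
- **(P2)** There is a path of targets $i_0\to\dots\to i_r$ with $N\in s(i_0)\setminus s(i_r)$. In addition, (a) $i_0\in J$, or (b) $i_r\in J$, or (c) some $j\in J$ off the path has $N\notin s(j)$.
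- **(P3)** Two targets $i_1,i_2$ with no arrow between them have $N_1\in s(i_1)\setminus s(i_2)$ and $N_2\in s(i_2)\setminus s(i_1)$. In addition, (a) $i_2\in J$, or (b) a third target $j\in J$ has none of $N_1,N_2,i_1,i_2$ as a parent.

**Lemma 3.** A graph with none of these patterns is ordered or repairable.

*Proof.* We may assume $J\neq\emptyset$. An incomparable pair is of one of two kinds. Either $i\to i'$ and $s(i)\not\subseteq s(i')$, or there is no arrow between them and $s(i),s(i')$ are not nested. Since (P2a), (P2b) and (P3a) are absent, each member of $J$ is comparable with every other target. Choose $j_0\in J$ with the smallest set $s_0=s(j_0)$. This set is nested with every $s(i)$.

We claim that *every incomparable pair satisfies $s(i)\cup s(i')\subseteq s_0$*. Suppose not.

- If there is no arrow between them, nestedness forces $s_0\subseteq s(i)\cap s(i')$. Then $j_0$ covers neither target. So both cover $j_0$, and neither is its parent. This is (P3b).
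- If $i\to i'$, then $s(i)\not\subseteq s_0$, since otherwise $s(i)\subseteq s_0\subseteq s(i')$. As $s_0$ and $s(i')$ are nested, some $N\in s(i)$ lies outside both. This is (P2c).

This proves the claim. Let $J^*$ consist of $J$, the targets reachable from $J$ by directed paths of targets, and the targets with $s(i)\not\subseteq s_0$. Every $i\in J^*$ has $s_0\subseteq s(i)$, by nestedness and the absence of (P2a).

If $i\in J^*$ and $i\to i'$ for a target $i'$, then $i'\in J^*$. This is clear if $i$ is reachable from $J$. If instead $s(i)\not\subseteq s_0$, the claim gives $s(i)\subseteq s(i')$. It follows that each member of $J^*$ covers each target outside $J^*$.

An incomparable pair within $J^*$ would have $s(i)=s(i')=s_0$, but targets with equal sets are comparable. Finally, no member of $J^*$ is an ancestor of $Y$, by acyclicity and the absence of (P1). Adding arrows from $Y$ to $J^*$ therefore gives an acyclic ordered graph. ∎

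For each pattern we now find a set $T$ with $\max_KP(T)\to0$ as $p\to\infty$, and an extrapolation as in Lemma 2(a).

**Pattern (P1).** Let $N$ and the output $B$ of $j$ lie in $\mathbb Z_p$. The features on a directed path from $i$ to $Y$ take values in $\{0,1,*\}$, and the stable ones copy their predecessor. The label copies its predecessor too, except that it is a fair coin on $*$. We restore positivity of these tables below.

Let $T$ be the event that all path features equal $*$ and $B=N$. When the path features equal $*$, a deterministic $j$ outputs one of two values, one per label. Hence $P(T)\le2/p$.

Fix $n$ and $y$. Let $i$ output $*$ if $N=n$ and $1-y$ otherwise, and let the other targets on the path copy. Label $y$ now occurs only at $N=n$, with mass $1/(2p)$. Switching $B$ from $0$ to $n$ under label $y$ moves exactly this mass. Add these increments, for all $n$ and $y$, to the environment in which the path is all $*$ and $B=0$. The result $P^*$ is a law on $T$ with $P^*_0=P_1^*$.

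Finally, mix the fixed tables with the uniform table, with weight $\xi$. The bound on $P(T)$ is unaffected. The same linear combination of the same target mechanisms is still an extrapolation, and it tends to $P^*$ in $\ell_1$ as $\xi\to0$. By Lemma 1, $\mathrm{CAL}_{1/2}\ge1/2-o(1)$.

**Pattern (P2).** Let $i_0,\dots,i_{r-1}$ output bits, and let $N$ and the output $A$ of $i_r$ lie in $\mathbb Z_p$. In case (c) let $j$ output $B\in\mathbb Z_p$; otherwise put $B=0$. Let $T$ be the event that all bits are $0$ and $A=N+B$. Under deterministic mechanisms, the label and the bits determine $(A,B)$. Hence $P(T)\le1/p$.

Define mechanisms $\sigma_{n,t}$ as follows: $i_0$ outputs $\mathbf 1\{N\ne n\}$, the other bits copy it, and $i_r$ outputs $t$ on bit $0$ and $0$ on bit $1$. On each label, the laws under $\sigma_{n,t}$ and $\sigma_{n,0}$ differ by a multiple of $[t]-[0]$, located at $N=n$ with all bits $0$.

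In case (b), $i_r$ can make this change under one label, so this difference is an increment on either label. In case (a), let $i_0$ switch to the constant $1$ under one label. On that label the resulting law does not depend on $t$, so subtracting two such switches gives the same increment. In both cases, adding the increments with $t=n$ to the all-zero environment gives the required law on $T$.

In case (c), switch $B$ from $0$ to $b$ under one label, once with $\sigma_{n,t}$ and once with $\sigma_{n,0}$. Subtracting gives the increment $([t]-[0])\otimes([b]-[0])$ at $N=n$ with all bits $0$. These increments span the arrays in $(A,B)$ with zero row and column sums. Start from zero bits and independent uniform $A,B$. For each $n$ and each label, we can then replace the law of $(A,B)$ by the uniform law on $A=n+B$.

**Pattern (P3).** Let $N_1,N_2$ and the outputs $A_1,A_2$ of $i_1,i_2$ lie in $\mathbb Z_p$. In case (b) let $j$ output $B\in\mathbb Z_p$; otherwise put $B=0$. Let
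$$T=\{A_1+A_2=N_1N_2+B\}.$$
Under deterministic mechanisms and a given label, $B$ is constant and $A_k$ is a function of $N_k$. The set of pairs $(n_1,n_2)$ satisfying the equation contains no $2\times2$ rectangle, since that would give $(n_1-n_1')(n_2-n_2')=0$. Its row sizes $d_n$ thus satisfy $\sum_nd_n(d_n-1)\le p(p-1)$, so their mean is at most $1+\sqrt p$. Hence $P(T)\le2/\sqrt p$.

Let each $i_k$ output either $t_k\mathbf 1\{N_k=n_k\}$ or $0$. In case (b), let $j$ output either $b$ or $0$. Take the alternating sum over these alternatives, with $i_2$ in case (a), or $j$ in case (b), switching under one label only. Up to a scalar, this is the increment
$$([t_1]-[0])\otimes([t_2]-[0])\qquad\text{or}\qquad([t_1]-[0])\otimes([t_2]-[0])\otimes([b]-[0])$$
at $(n_1,n_2)$ on that label. These increments span the arrays whose sums along every axis vanish. The uniform law on the solutions of the equation differs from the uniform law on all outputs by such an array. So the environment with independent uniform outputs has the required extrapolation on $T$.

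With Lemma 3, this proves part 3. By the upper bounds, the third class consists exactly of the graphs containing a pattern. Both the patterns and the ordered property can be checked in polynomial time. ∎

### A.5 Necessity of Staged Structure

The implication (b) ⇒ (a) of Theorem 2 is immediate, so it remains to prove (a) ⇒ (c). We first give a geometric criterion for event trees.

For a nonconstant monotone Boolean function, a *minterm* is a minimal set of variables whose truth makes the function true. A *maxterm* is a minimal set meeting every minterm.

**Gurvich's theorem [19].** If every minterm meets every maxterm in exactly one element, then the function is computed by an AND/OR formula in which each variable occurs at most once.

**Lemma 4.** Let $\mathcal A\subseteq\{q\in\mathbb R^S:\sum_x q(x)=1\}$ be an affine space containing a positive vector, and let $Q$ be the polytope of its nonnegative vectors. Suppose that the support of every $q\in\mathcal A$ contains the support of a member of $Q$. Then $Q$ is the set of leaf distributions of an event tree on $S$. The shape of the tree and the types of its nodes depend only on the supports of the vertices of $Q$.

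*Proof.* A vertex is the only point of $\mathcal A$ supported within its own support. So the vertex supports form an antichain, and they cover $S$. Put $a(x)=\max_Qq(x)>0$.

We first show that every vertex $v$ equals $a$ on its support. If $0<v(x)<a(x)$, some edge $[v,v']$ has $v'(x)>v(x)$. The line through this edge contains a point vanishing at $x$. By hypothesis, some $q\in Q$ is then supported in $\operatorname{supp}v\cup\operatorname{supp}v'$ and vanishes at $x$. But the members of $Q$ supported in this union form the smallest face containing $(v+v')/2$, which is the edge. The coordinate $x$ is positive on the edge, a contradiction.

Now let $F$ be a minimal set meeting every vertex support. By hypothesis no point of $\mathcal A$ vanishes on $F$. The projection of $\mathcal A$ to $\mathbb R^F$ thus misses the origin, so there is $g$ with $\sum_{x\in F}g(x)q(x)=1$ on $\mathcal A$. By minimality, each $x\in F$ is the only point of $F$ in some vertex support. Hence $g(x)a(x)=1$. Evaluating the sum at an arbitrary vertex shows that its support meets $F$ exactly once.

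Apply Gurvich's theorem to the function whose minterms are the vertex supports. The minterms of the resulting formula are obtained by keeping all children at AND nodes and one child at OR nodes. Two minterms of the subformula at a node $h$ can be exchanged inside a full minterm, whose total $a$-mass is $1$. They therefore have the same mass, which we call $a(h)$.

Make the OR nodes choice nodes. Make the AND nodes chance nodes, with probability $a(h')/a(h)$ for the child $h'$. By telescoping, deterministic choices yield exactly the vertices of $Q$. ∎

**Proof of Theorem 2, (a) ⇒ (c).** Define the subspaces
$$\mathcal V=\operatorname{span}\{P_0:P\in K\},\quad \mathcal D=\operatorname{span}\{P_0-P_1/\rho:P\in K\},\quad \mathcal N=\mathcal V^\perp,\quad \mathcal B=\mathcal D^\perp .$$
Severability has the following consequences.

- $\mathcal D\subseteq\mathcal V$, and so $\mathcal N\subseteq\mathcal B$.
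- There is a positive $m^\circ$ with $P^\circ=(m^\circ,\rho m^\circ)\in K$.
- The vectors $1$ and $\rho$ lie in $\mathcal B$, because $P$ and its two severed versions all have mass one.
- For $d\in\mathcal D$, both $(d,0)$ and $(0,\rho d)$ are increments, because $P$ is adjacent to both severed versions.

Fix $\delta>0$ with $\delta(1+\rho)<\min(1,\rho)$ coordinatewise. Then $\omega=\rho-\delta(1+\rho)$ is a positive vector in $\mathcal B$.

**Step 1: a measurement on which all environments tie.** Fix any positive $m\in\mathcal V$, and put $\langle g,g'\rangle_m=\sum_x gg'm/\omega$. Let $H_m$ be the orthogonal complement of $\mathcal N$ in $\mathcal B$ for this inner product:
$$H_m=\{g\in\mathcal B: gm/\omega\in\mathcal V\}.$$
Note that $\omega\in H_m$. We claim that

> for every $g\in H_m$ and every level set $u$ of $g/\omega$, the vector $\omega\mathbf 1_u$ lies in $\mathcal B$.

Let $a=\frac\delta2\omega+\epsilon g\in H_m$, with $\epsilon>0$ small enough that $0<a<\delta(1+\rho)$. Put $\theta=a/\omega$, which has the same level sets as $g/\omega$. Define a binary measurement by
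$$\Pr(W=1\mid x,Y=0)=a(x),\qquad \Pr(W=1\mid x,Y=1)=\frac{\omega(x)+a(x)}{\rho(x)}.$$
In every environment, predicting $W$ has error
$$a\cdot(P_0-P_1/\rho)+\delta(1+\rho)\cdot(P_1/\rho)=\delta .$$
Under $P^\circ$ it is the unique Bayes rule, since $\omega+a>a$ and $\delta(1+\rho)-a<1-a$. By (a), there is a calibrated $f$ that is minimax at $c=1/2$. It must satisfy $f>1/2$ exactly when $W=1$, almost surely.

Let $\nu_x$ be the law of $f$ given $X=x$ and $W=1$. For bounded $\psi$ supported in $(1/2,1]$, equation (2) reads $A_\psi\cdot P_0=B_\psi\cdot(P_1/\rho)$, where
$$A_\psi(x)=a(x)\int v\,\psi(v)\,\nu_x(dv),\qquad B_\psi(x)=(\omega+a)(x)\int(1-v)\,\psi(v)\,\nu_x(dv).$$
Applying this also to the severed versions of $P$ gives $A_\psi-B_\psi\in\mathcal N$ and $A_\psi\in\mathcal B$. With $\Theta(v)=(1-v)/(2v-1)$, the first statement becomes
$$\Big(x\mapsto\omega(x)\int\big(\theta(x)-\Theta(v)\big)(2v-1)\psi(v)\,\nu_x(dv)\Big)\in\mathcal N.\tag{3}$$

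Draw $X$ with probability proportional to $\omega m$, then draw $v\sim\nu_X$, and write $\Theta=\Theta(v)$. Since $m\perp\mathcal N$, (3) gives $\mathbb E[\theta(X)\mid v]=\Theta$. In particular $\Theta$ is bounded, so $v$ is bounded away from $1/2$.

We may therefore take $\psi=1/(2v-1)$ in (3). This shows that $a'=\omega\,\mathbb E[\Theta\mid X=\cdot\,]$ satisfies $a-a'\in\mathcal N$. As $a\in H_m$, we get $\|a\|_m\le\|a'\|_m$. Together with Jensen's inequality, used twice,
$$\mathbb E\,\theta(X)^2\le\mathbb E\big[\mathbb E[\Theta\mid X]^2\big]\le\mathbb E\,\Theta^2\le\mathbb E\,\theta(X)^2 .$$
Equality in the last step forces $\Theta=\theta(X)$ almost surely. So $\nu_x$ is the point mass at $\Theta^{-1}(\theta(x))$. If $\psi$ is the indicator of one such point, then $A_\psi$ is a positive multiple of $\omega\mathbf 1_u$ for the corresponding level set $u$. Since $A_\psi\in\mathcal B$, the claim follows.

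**Step 2: an invariant partition.** Choose $g\in H_m$ outside finitely many proper subspaces, so that $g/\omega$ separates every pair of points that any member of $H_m/\omega$ separates. Let $\Pi_m$ be its partition into level sets. By Step 1,
$$H_m\subseteq\operatorname{span}\{\omega\mathbf 1_u:u\in\Pi_m\}\subseteq\mathcal B.\tag{4}$$
Write $L_u(m')=\sum_{x\in u}\omega(x)m'(x)$. These functionals are nonzero and pairwise non-proportional on $\mathcal V$. Indeed, for $m'=gm/\omega\in\mathcal V$, the ratios $L_u(m')/L_u(m)$ are the distinct values of $g/\omega$.

Let $g^\circ\in\mathcal B$ satisfy $\langle g^\circ,b\rangle_m=b\cdot m^\circ$ for all $b\in\mathcal B$. Then $g^\circ\in H_m$, because $m^\circ\perp\mathcal N$. By (4), $g^\circ/\omega$ is constant on each cell, and taking $b=\omega\mathbf 1_u$ shows that its value on $u$ is $L_u(m^\circ)/L_u(m)$. Hence
$$\sum_{u\in\Pi_m}\frac{L_u(m^\circ)}{L_u(m)}\,\mathbf 1_u\,m\in\mathcal V.\tag{5}$$

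The positive vectors form a nonempty open subset of $\mathcal V$, and there are finitely many partitions. So for some partition $\Pi$, no nonzero polynomial on $\mathcal V$ vanishes on all of $\{m:\Pi_m=\Pi\}$. Fix this $\Pi$. After clearing denominators, (5) is a system of polynomial identities in $m$, and it therefore holds for every $m\in\mathcal V$.

Evaluate the cleared identity at a point where $L_u(m)=0$ and the other functionals are nonzero. Only one term survives, and it gives $\mathbf 1_um\in\mathcal V$. Such points are dense in $\ker L_u$, so the conclusion holds throughout $\ker L_u$. The vector $\mathbf 1_um$ is then orthogonal to $\mathcal N$ and to every $\omega\mathbf 1_{u'}$. By (4), these span $\mathcal B$. We conclude that
$$m\in\mathcal V,\ L_u(m)=0\ \Longrightarrow\ \mathbf 1_um\in\mathcal D_u,\tag{6}$$
where $\mathcal D_u$ is the set of vectors in $\mathcal D$ supported on $u$.

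Let $P\in K$. Since $\omega\mathbf 1_u\in\mathcal B$, we have $L_u(P_0)=L_u(P_1/\rho)$; write this value as $t\,L_u(m^\circ)$. By (6), both $\mathbf 1_uP_0$ and $\mathbf 1_uP_1/\rho$ lie in $t\mathbf 1_um^\circ+\mathcal D_u$. As $1$ and $\rho$ are orthogonal to $\mathcal D_u$, it follows that $P(u,y)=tP^\circ(u,y)$ for both labels.

Thus $\pi_u=P(Y=1\mid u)$ does not depend on the environment. Moreover, the law of $X$ given $(u,y)$ lies in the affine space
$$\mathcal A^y_u=\frac{\rho^y(\mathbf 1_um^\circ+\mathcal D_u)}{P^\circ(u,y)},$$
whose members all sum to one. Let $Q_u^y$ be its nonnegative part, and let $\Lambda$ be the set of cell distributions of members of $K$. With these choices, call the right side of (1) $K^+$. We have shown that $K\subseteq K^+$.

**Step 3: $K=K^+$.** Each $P^*\in K^+$ is an extrapolation of a member of $K$ with the same cell distribution. If $P^*\notin K$, there is a function $\ell$ with $\mathbb E_{P^*}\ell>\max_K\mathbb E_P\ell$, and we may rescale it into $[0,1]$. For a small enough flip probability, Lemma 2(b) gives $\mathrm{CAL}_{1/2}>\mathrm{OPT}_{1/2}$. This contradicts (a).

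**Step 4: each cell carries a tree.** Suppose some $q\in\mathcal A_u^1$ has a support $T$ that supports no member of $Q_u^1$. Then $\gamma=1-\max_{q'\in Q^1_u}q'(T)>0$. Let $W$ be blank on $T$ and equal to $Y$ elsewhere, and put $\kappa=\max_KP(u,1)>0$. Predicting $0$ on blanks shows that
$$\mathrm{OPT}_c\le2(1-c)\,\kappa\,(1-\gamma).\tag{7}$$

Let $f$ be calibrated and minimax at $c$. Its risk under $P^\circ$ is at most $2(1-c)$. So for every $x\in T$,
$$\Pr(f>c\mid x,\ W\text{ blank})\le\eta:=\frac{1-c}{c\,\min m^\circ}.$$
Take $P\in K$ with $P(u,1)=\kappa$, and replace its conditional law given $(u,1)$ by the signed vector $q$. This is an extrapolation $P^*$ of $P$, and all its other entries are nonnegative. By Lemma 1,
$$R_c(f;P)=R_c(f;P^*)\ge2(1-c)\,\kappa\,(1-\eta\|q\|_1).$$
For $c$ close to $1$, this contradicts (7).

Hence $\mathcal A_u^1$ satisfies the hypothesis of Lemma 4. The space $\mathcal A_u^0$ is a positive coordinatewise rescaling of $\mathcal A^1_u$, so it satisfies the hypothesis too and has the same vertex supports. By Lemma 4, $Q^0_u$ and $Q_u^1$ come from one event tree with label-dependent chance probabilities. Together with Step 3, this shows that $K$ is staged. ∎
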